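\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\dist}{dist}

\title{Bearing-Only Solutions for the Fermat-Weber Location Problem:\\ Short Convergence Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Le-Phan, Nguyen, Ahn and Trinh showed that bearing-only control laws steer an agent to the Fermat-Weber point of stationary beacons exponentially or, from nearby positions, in finite time. We give short proofs of these results under the same geometric assumptions: the beacons are not collinear and the Fermat-Weber point is not a beacon. One triangle inequality in the plane shows that the \emph{square} of the objective grows quadratically on the whole space. Both theorems then follow in a few lines, and finite-time convergence holds from every initial position. We also recover their results on bearing errors, on beacons with a common velocity and on double-integrator agents, with a gain condition added for one adaptive law.
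\end{abstract}

\section{Introduction}

The Fermat-Weber Location Problem (FWLP) asks for the point $p^*$ at which a weighted sum $f$ of distances to given beacons takes its least value $f^*$; see \cite{BS} for its history. The negative gradient of $f$ is a weighted sum of bearing vectors, so an agent can descend $f$ without measuring any distance.

This observation led to the control law of Trinh, Lee and Ahn \cite{TLA}. Le-Phan, Nguyen, Ahn and Trinh \cite{LP} proved that the law converges exponentially, analyzed a finite-time variant, and designed laws for moving beacons and double integrators. Later papers treat Euler-Lagrange agents \cite{CD} and unicycles \cite{CDG}, the latter with the Lyapunov function of \cite{LP}.

We take the main results of \cite{LP} to be exponential convergence and finite-time convergence, which are its Theorems 1 and 3.\footnote{Numbers refer to the arXiv version of October 2024. Our Theorems 1--9 are numbered to match.} Their proofs estimate each beacon separately, so the constants involve the current distances to the beacons, and these must be bounded in turn. Theorem 1 of \cite{LP} rests on two lemmas and an eigenvalue estimate for a sum of projection matrices. Theorem 3 also needs an acute-angle lemma, a reverse eigenvalue estimate, a monotone auxiliary function and LaSalle's principle. It gives finite-time convergence in a ball that contains no beacon.

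Our contribution is to replace these steps by the inequality
\begin{equation}\label{eq:intro}
f(p)^2\ \ge\ (f^*)^2+\mu^2\|p-p^*\|^2\qquad\text{for all }p,
\end{equation}
where $\mu>0$ is a constant, provided that the beacons are not collinear and $p^*$ is not a beacon. To prove it, we lay the weighted distances end to end in a plane and compare the resulting path with its chord. No bound on an individual distance is needed, and no Hessian, eigenvalue estimate or invariance principle is used. Theorems 1 and 3 follow at once, the latter in a global form.

We treat the other seven theorems of \cite{LP} as well. Theorems 2, 5 and 6 also follow directly from \eqref{eq:intro}. Theorem 2 becomes global and Theorem 5 gains finite-time convergence, whereas Theorem 6 needs a gain condition (Remark~\ref{rem:gain}). For Theorems 4 and 7--9 we keep the Lyapunov functions of \cite{LP} and only supply a common final step. All control laws below are taken from \cite{TLA,LP}.

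Several ingredients are known. The closest growth estimates have the form $f(p)-f^*\ge C_1\|p-p^*\|^2/(\|p-p^*\|+C_2)$. They appear in \cite[Corollary 1]{LP} and, for equal weights, in Minsker and Strawn \cite[Theorem 2.3]{MS}, who also deduce a lower bound on the gradient. Identity \eqref{eq:viviani} below is the Viviani-type identity behind classical FWLP duality \cite{Kuhn}, and straightening a path of distances is the idea of Hofmann's solution of Fermat's problem \cite{Hof}. We have not seen \eqref{eq:intro} stated elsewhere. It is standard that convexity and quadratic growth imply a Polyak-\L{}ojasiewicz inequality \cite{KNS}, and that such an inequality makes rescaled gradient flows converge in finite time \cite{GP,RB}. We prove these steps where they are used.

Section~\ref{sec:not} fixes the setting. Section~\ref{sec:single} proves \eqref{eq:intro} and the single-integrator results, Section~\ref{sec:double} treats double integrators, and Section~\ref{sec:con} concludes.

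\section{Notations and Problem Statement}\label{sec:not}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^d$. The maps $\sgn$ and $\sig^a(x)=\sgn(x)|x|^a$ act componentwise, and $\sgn(0)$ may take any value in $[-1,1]$. For an agent at $p$ and beacons at $p_1,\dots,p_n$, put
\[
z_i=p_i-p,\qquad d_i=\|z_i\|,\qquad g_i=z_i/d_i .
\]
If $d_i=0$, the bearing $g_i$ may be any vector of norm at most one; the choice in \cite{LP} is zero. In every case $\|g_i\|\le1$ and $g_i^\top z_i=d_i$. Given weights $\omega_i>0$, let
\[
f(p)=\sum_{i=1}^n\omega_id_i,\qquad s=\sum_{i=1}^n\omega_ig_i,\qquad \Omega=\sum_{i=1}^n\omega_i,
\]
so that $\|s\|\le\Omega$.

\subsection{Problem Statement}

The agent is a single integrator, $\dot p=u$, or a double integrator, $\dot p=v$, $\dot v=u$. It must approach a minimizer $p^*$ of $f$, which exists because $f$ is continuous and radially unbounded. Write $z_i^*,d_i^*,g_i^*,f^*$ for the values at $p^*$. As in \cite{LP}, the following assumptions hold throughout:
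\begin{itemize}
\item the beacons are not collinear;
\item $p^*$ is not a beacon, so that $\sum_i\omega_ig_i^*=-\nabla f(p^*)=0$;
\item the beacons have a common velocity $v^*(t)$, possibly zero.
\end{itemize}
Translating the beacons translates $p^*$. Hence $\dot p^*=v^*$, while $z_i^*,d_i^*,g_i^*,f^*$ are constant. We measure the error by
\[
\delta=p-p^*=z_i^*-z_i,\qquad V=f(p)-f^*\ge0 .
\]

The theorems concern every \emph{solution}, meaning a locally absolutely continuous trajectory on $[0,\infty)$ that satisfies the closed-loop equations almost everywhere, with measurable choices of $g_i$ and $\sgn$. This includes the collision-free classical and Filippov solutions considered in \cite{LP}. Differential relations are understood almost everywhere. Along a solution $\dot d_i=g_i^\top\dot z_i=-g_i^\top\dot\delta$, and therefore
\begin{equation}\label{eq:chain}
\dot V=-s^\top\dot\delta .
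\end{equation}
Collisions need not be excluded. Indeed, $d_i$ is locally absolutely continuous and nonnegative, so at a zero $t>0$ where it is differentiable we have $\dot d_i=0$, and hence also $\dot z_i=0$.

\section{Single-Integrator Agent}\label{sec:single}

\subsection{Stationary Beacons}

\subsubsection{Exponential Stability}

Let $\ell_i$ be the line through $p^*$ and $p_i$, and define
\[
\mu=\min_{\|p-p^*\|=1}\ \sum_{i=1}^n\omega_i\dist(p,\ell_i).
\]
The lines do not all coincide, so $p^*$ is their only common point and $\mu>0$. Scaling about $p^*$ gives $\sum_i\omega_i\dist(p,\ell_i)\ge\mu\|\delta\|$ for every $p$.

\begin{lemma}\label{lem:key}
For every $p\in\mathbb R^d$,
\begin{align}
V&\le-s^\top\delta,\label{eq:convex}\\
f(p)^2&\ge(f^*)^2+\mu^2\|\delta\|^2.\label{eq:growth}
\end{align}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:convex} expresses convexity:
$f^*\ge\sum_i\omega_ig_i^\top z_i^*=\sum_i\omega_ig_i^\top(z_i+\delta)=f(p)+s^\top\delta$.

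For \eqref{eq:growth}, split $z_i$ along and across $\ell_i$: put $x_i=g_i^{*\top}z_i$ and $y_i=\dist(p,\ell_i)$. The planar vector $(x_i,y_i)$ has length $d_i$, and
\begin{equation}\label{eq:viviani}
\sum_i\omega_ix_i=\sum_i\omega_i\big(d_i^*-g_i^{*\top}\delta\big)=f^* .
\end{equation}
By the triangle inequality in $\mathbb R^2$,
\[
f(p)=\sum_i\omega_i\|(x_i,y_i)\|\ \ge\ \Big\|\Big(f^*,\sum_i\omega_iy_i\Big)\Big\|\ \ge\ \sqrt{(f^*)^2+\mu^2\|\delta\|^2}.\qedhere
\]
\end{proof}

In particular, the minimizer is unique.

\begin{corollary}\label{cor}
Let $V_0\ge0$ and $\gamma=\mu^2/(V_0+2f^*)$. Wherever $V\le V_0$,
\[
\gamma\|\delta\|^2\le V\qquad\text{and}\qquad\gamma V\le\|s\|^2 .
\]
\end{corollary}

\begin{proof}
Inequality \eqref{eq:growth} reads $\mu^2\|\delta\|^2\le V(V+2f^*)$, which gives the first bound. Then \eqref{eq:convex} yields $\gamma V^2\le\gamma\|s\|^2\|\delta\|^2\le\|s\|^2V$, which gives the second.
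\end{proof}

In the theorems below, $V_0$ is the initial value of $V$ and $\gamma$ is the corresponding constant.

\begin{theorem}\label{thm:exp}
Let the beacons be stationary and $u=s$. From any initial position,
\[
\|\delta(t)\|\le e^{-\gamma t}\|\delta(0)\|\qquad(t\ge0).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:chain}, $\dot V=-\|s\|^2\le0$, so $V\le V_0$. By \eqref{eq:convex} and Corollary~\ref{cor},
\[
\tfrac12\tfrac{d}{dt}\|\delta\|^2=s^\top\delta\le-V\le-\gamma\|\delta\|^2.\qedhere
\]
\end{proof}

\begin{remark}
The rate has to depend on the initial position, as it does in \cite{LP}, because the speed is at most $\Omega$. The particular rate in the proof of \cite{LP} differs from ours and can also be recovered. Put $D=\max_id_i^*$ and $\lambda=\min_{\|\delta\|=1}\sum_i\omega_iy_i^2$. By \eqref{eq:viviani}, $V=\sum_i\omega_i(d_i-x_i)$, which is the function written $\mathbf z^\top\bar{\mathbf W}(\mathbf g-\mathbf g^*)$ there. Summing $y_i^2=d_i^2-x_i^2\le2(\|\delta\|+D)(d_i-x_i)$ with weights $\omega_i$, as in \cite[Corollary 1]{LP}, gives $\lambda\|\delta\|^2\le2(\|\delta\|+D)V$. So Theorem~\ref{thm:exp} also holds with $\lambda/(2\|\delta(0)\|+2D)$ in place of $\gamma$. This is not used below.
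\end{remark}

\subsubsection{Robustness against Bearing Error}

Suppose that the agent measures $R_i(t)g_i$, where the $R_i(t)$ are rotations with
\begin{equation}\label{eq:rot}
\xi^\top R_i(t)\xi\ge\|\xi\|^2\cos\theta\qquad\text{for all }\xi,i,t
\end{equation}
and some $\theta\in[0,\pi/2)$. This is the uniform positive definiteness assumed in \cite{LP}.

\begin{theorem}
Let the beacons be stationary, let \eqref{eq:rot} hold, and let $u=\sum_i\omega_iR_i(t)g_i$. Put $b=(f^*/\mu)\tan\theta$. From any initial position, $\|\delta(t)\|\le\max\{\|\delta(0)\|,b\}$, and $\delta$ is uniformly ultimately bounded by every $b'>b$.
\end{theorem}

\begin{proof}
By \eqref{eq:rot} and \eqref{eq:growth},
\begin{align*}
\tfrac12\tfrac{d}{dt}\|\delta\|^2=\sum_i\omega_i(z_i^*-z_i)^\top R_ig_i
&\le f^*-f(p)\cos\theta\\
&\le f^*-\sqrt{(f^*)^2+\mu^2\|\delta\|^2}\,\cos\theta .
\end{align*}
The last expression is strictly decreasing in $\|\delta\|$ and vanishes at $\|\delta\|=b$. Thus $\|\delta\|^2$ decreases while $\|\delta\|>b$, and does so at a rate bounded away from zero while $\|\delta\|\ge b'$.
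\end{proof}

\subsubsection{Finite Time Control Law}

\begin{theorem}\label{thm:ft}
Let the beacons be stationary and $u=\sig^a(s)$ with $0<a<1$. From any initial position, $\|\delta(t)\|^2\le V_0/\gamma$ for all $t$, and
\[
p(t)=p^*\qquad\text{for all }t\ge T=\frac{2\,V_0^{(1-a)/2}}{(1-a)\,\gamma^{(1+a)/2}} .
\]
\end{theorem}

\begin{proof}
Since $1+a\le2$, \eqref{eq:chain} gives $\dot V=-\sum_{j=1}^d|s_j|^{1+a}\le-\|s\|^{1+a}$. Hence $V\le V_0$, and Corollary~\ref{cor} gives both the bound on $\delta$ and $\dot V\le-(\gamma V)^{(1+a)/2}$. As long as $V>0$, it follows that
\[
\tfrac{d}{dt}V^{(1-a)/2}\le-\tfrac{1-a}{2}\,\gamma^{(1+a)/2}.
\]
So $V$ reaches zero by time $T$ and, being nonincreasing, stays there.
\end{proof}

This completes the proofs of the main results.

\subsection{Moving Beacons}

Lemma~\ref{lem:key} and Corollary~\ref{cor} hold at each instant with the same constants, since the beacons are only translated.

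\subsubsection{Common constant velocity}

The next lemma is the final step for Theorems \ref{thm:pi} and \ref{thm:pd}--\ref{thm:last}. It is a Barbalat-type argument that does not require $s$ to be continuous.

\begin{lemma}\label{lem:avg}
Suppose that $V$ and $\dot\delta$ are bounded along a solution. Suppose also that $s=\dot\phi+\psi$, where $\phi$ is locally absolutely continuous, $\phi(t)\to0$, and $\psi\in L^2[0,\infty)$. Then $\delta(t)\to0$.
\end{lemma}

\begin{proof}
Let $\|\dot\delta\|\le L$ and fix $h>0$. For $\tau\in[t,t+h]$, \eqref{eq:chain} and \eqref{eq:convex} give
\[
V(t)\le V(\tau)+\Omega Lh\le-s(\tau)^\top\delta(t)+2\Omega Lh .
\]
Average over $\tau$. The hypothesis gives $\int_t^{t+h}s\,d\tau\to0$, and $\delta$ is bounded by \eqref{eq:growth}, so $\limsup V\le2\Omega Lh$. As $h$ is arbitrary, $V\to0$, and \eqref{eq:growth} gives $\delta\to0$.
\end{proof}

\begin{theorem}\label{thm:pi}
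Let $v^*$ be constant, and let $u=s+\hat v$ and $\dot{\hat v}=ks$ with $k>0$. From any initial state, $\delta(t)\to0$.
\end{theorem}

\begin{proof}
With $e=\hat v-v^*$ we have $\dot\delta=s+e$, so $\frac{d}{dt}\big(V+\frac1{2k}\|e\|^2\big)=-\|s\|^2$. Thus $V$, $e$ and $\dot\delta$ are bounded and $s\in L^2$. Apply Lemma~\ref{lem:avg} with $\phi=0$ and $\psi=s$.
\end{proof}

\subsubsection{Common bounded velocity}

Now let $v^*$ be measurable with $\|v^*(t)\|_\infty\le\eta$, and consider
\begin{equation}\label{eq:smc}
u=ks+\beta\sgn(s).
\end{equation}
By \eqref{eq:chain},
\begin{equation}\label{eq:smcV}
\dot V=-k\|s\|^2-\beta\|s\|_1+s^\top v^*\le-k\|s\|^2-(\beta-\eta)\|s\|_1 .
\end{equation}

\begin{theorem}
Let $\|v^*(t)\|_\infty\le\eta$, and use \eqref{eq:smc} with constants $k\ge0$ and $\beta>\eta$. From any initial position, $\|\delta(t)\|^2\le V_0/\gamma$ for all $t$, and $\delta(t)=0$ for all $t\ge2\sqrt{V_0/\gamma}\,/(\beta-\eta)$.
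\end{theorem}

\begin{proof}
By \eqref{eq:smcV}, $\dot V\le-(\beta-\eta)\|s\|\le0$. Corollary~\ref{cor} then bounds $\delta$ and gives $\frac{d}{dt}\sqrt V\le-\frac12(\beta-\eta)\sqrt\gamma$ as long as $V>0$.
\end{proof}

In the adaptive version of this law, the gain $\beta$ evolves by
\begin{equation}\label{eq:adapt}
\dot\beta=k_\beta\big(\|s\|_1-\tau_\beta\beta\big),\qquad k_\beta,\tau_\beta>0 .
\end{equation}

\begin{theorem}
Let $\|v^*(t)\|_\infty\le\eta$, and use \eqref{eq:smc} and \eqref{eq:adapt} with $k>\sqrt d\,\eta/\mu$. Put $\varepsilon=\sqrt d\,\eta/(k\mu)<1$. From any initial state,
\[
\limsup_{t\to\infty}\|\delta(t)\|\le\frac{2f^*\varepsilon}{\mu(1-\varepsilon^2)} .
\]
Thus, for large enough $k$, the agent remains in any prescribed ball about $p^*(t)$ after a finite time.
\end{theorem}

\begin{proof}
Fix $\varepsilon<\varepsilon_1<\varepsilon_2<1$. Since $\beta(t)\ge\beta(0)e^{-k_\beta\tau_\beta t}$, for large $t$ we have $\eta-\beta\le k\mu\varepsilon_1/\sqrt d$, and \eqref{eq:smcV} gives $\dot V\le-k\|s\|(\|s\|-\mu\varepsilon_1)$. Corollary~\ref{cor}, applied at the current level of $V$, gives $\|s\|^2\ge\mu^2V/(V+2f^*)$. So whenever $V\ge\bar V=2f^*\varepsilon_2^2/(1-\varepsilon_2^2)$, we have $\|s\|\ge\mu\varepsilon_2$ and $\dot V\le-k\mu^2\varepsilon_2(\varepsilon_2-\varepsilon_1)$. Hence $V\le\bar V$ from some time on, and then $\mu\|\delta\|\le2f^*\varepsilon_2/(1-\varepsilon_2^2)$ by \eqref{eq:growth}. Let $\varepsilon_2\downarrow\varepsilon$.
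\end{proof}

\begin{remark}\label{rem:gain}
Theorem 6 of \cite{LP} is stated without a gain condition, although its proof takes large gains to make the neighborhood small. Some condition is necessary. By \eqref{eq:adapt}, $\limsup|\beta|\le\sqrt d\,\Omega/\tau_\beta$, so $\limsup\|u\|\le(k+d/\tau_\beta)\Omega$. Beacons with a constant velocity of larger norm leave the agent arbitrarily far behind.
\end{remark}

\section{Double-Integrator Agent}\label{sec:double}

Write $w=v-v^*=\dot\delta$. We use Barbalat's lemma \cite[Lemma 8.2]{Khalil}: a uniformly continuous function on $[0,\infty)$ whose improper integral converges tends to zero. In particular, a bounded Lipschitz function in $L^1$ or $L^2$ tends to zero.

\subsection{Stationary Beacons}

\begin{theorem}\label{thm:pd}
Let the beacons be stationary and $u=s-kv$ with $k>0$. From any initial state, $\delta(t)\to0$ and $v(t)\to0$.
\end{theorem}

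\begin{proof}
We have $\frac{d}{dt}\big(V+\frac12\|v\|^2\big)=-k\|v\|^2$. So $V$, $v$ and $\dot v$ are bounded and $v\in L^2$, whence $v\to0$. Apply Lemma~\ref{lem:avg} to $s=\dot v+kv$.
\end{proof}

\subsection{Moving Beacons}

\subsubsection{Common constant velocity}

\begin{theorem}
Let $v^*$ be constant, and let $u=(k_2+1)s-k_1(v-\hat v)$ and $\dot{\hat v}=k_2s$ with $k_1,k_2>0$. From any initial state, $\delta(t)\to0$ and $v(t)\to v^*$.
\end{theorem}

\begin{proof}
Put $\phi=v-\hat v$ and $e=\hat v-v^*$. Then $w=\phi+e$, $\dot\phi=s-k_1\phi$ and $\dot e=k_2s$, so
\[
\tfrac{d}{dt}\Big(V+\tfrac12\|\phi\|^2+\tfrac1{2k_2}\|e\|^2\Big)=-k_1\|\phi\|^2 .
\]
Thus $V$ is bounded, $\phi$ and $e$ are bounded and Lipschitz, and $\phi\in L^2$, whence $\phi\to0$. Lemma~\ref{lem:avg}, applied to $s=\dot\phi+k_1\phi$, gives $\delta\to0$. Since $w=\dot\delta$ is Lipschitz, Barbalat's lemma gives $w\to0$.
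\end{proof}

\subsubsection{Common velocity with bounded derivative}

Here the agent also measures the relative velocity $w$.

\begin{theorem}\label{thm:last}
Let $v^*$ be Lipschitz with $\|\dot v^*(t)\|_\infty\le\eta<\beta$, and let
\[
\dot q=s-w,\qquad r=q-w,\qquad u=2(s-w)+\beta\sgn(r).
\]
From any initial state, $\delta(t)\to0$ and $w(t)\to0$.
\end{theorem}

\begin{proof}
Since $\dot r=-\dot q-\beta\sgn(r)+\dot v^*$ and $q-r=w$,
\begin{align*}
\tfrac{d}{dt}\Big(V+\tfrac12\|q\|^2+\tfrac12\|r\|^2\Big)
&=-s^\top w+w^\top\dot q-\beta\|r\|_1+r^\top\dot v^*\\
&\le-\|w\|^2-(\beta-\eta)\|r\|_1 .
\end{align*}
Thus $V$ is bounded, $q$, $r$ and $w$ are bounded and Lipschitz, $w\in L^2$ and $r\in L^1$. Hence $w$, $r$ and $q=r+w$ tend to zero. Apply Lemma~\ref{lem:avg} to $s=\dot q+w$.
\end{proof}

\section{Conclusion}\label{sec:con}

For non-collinear beacons whose Fermat-Weber point is not a beacon, a planar triangle inequality gives global quadratic growth of $f^2$. Together with convexity, this is all the geometry needed for the exponential and finite-time convergence theorems of \cite{LP}, and it makes the latter global. The same two inequalities serve for bearing errors, beacons with a common velocity and double integrators, under the conditions stated above.

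\end{document}
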